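# A Short Proof of Posterior Concentration for Bayesian Regression Trees and Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ročková and van der Pas showed that the Bayesian CART posterior concentrates around a sparse Hölder function at the minimax rate, up to a logarithmic factor, without knowledge of the smoothness or of the active covariates. We give a short, self-contained proof of their theorem, for the same prior and at the same rate. Two Gaussian integrals replace the tests, sieves, covering numbers and small-ball estimates. A tree grown along a regular grid replaces the $k$-$d$ tree. The resulting bound is non-asymptotic and holds for every design, so the assumption of design regularity can be dropped. The same argument proves their theorem on forests, and their theorem on additive regression when the number of components is bounded. When that number grows, the stated rate needs an extra factor, and we determine its exponent.

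## 1. Regression Setup

Bayesian CART [3, 5] and BART [4] estimate a regression surface by placing a prior on step functions built from recursive partitions. Ročková and van der Pas [16] gave a frequentist justification of these methods in the model
$$Y_i=f_0(x_i)+Z_i,\qquad Z_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n, \tag{1.1}$$
with fixed covariates $x_i\in[0,1]^p$. Their main result, Theorem 4.1, concerns an $\alpha$-Hölder function $f_0$ of $q_0$ unknown coordinates. It states that the posterior under a spike-and-tree prior concentrates at the rate $n^{-\alpha/(2\alpha+q_0)}\log^{1/2}n$.

The proof in [16] verifies the entropy, prior mass and sieve conditions of Ghosal and van der Vaart [7], whose theorem rests on a construction of tests. It approximates $f_0$ on a $k$-$d$ tree, which calls for a regularity condition on the design. Later work follows the same general scheme, including Ročková and Saha [15], Jeong and Ročková [9], Heo and Jeong [8], and Ji and Peng [10]. The fixed-design results in [9, 10, 15] also retain a regularity condition. Linero and Yang [13] avoid sieves for a fractional posterior, but return to them for the ordinary posterior.

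Our argument combines two older ideas.

The first is to measure the complexity of a prior by summing fractional powers of its masses. This was developed by Walker [17], Walker, Lijoi and Prünster [18], Zhang [20], and Xing and Ranneby [19]; see also [11, 12]. There the sum typically runs over the small cells of a covering. Here it runs over entire linear models.

The second is to control a linear model by projecting the noise onto it, as in Gaussian model selection [2]. The closest Bayesian results for families of linear models are the oracle inequalities of Gao, van der Vaart and Zhou [6] and of Belitser and Nurushev [1]. These concern a specially designed elliptical Laplace prior and a data-dependent measure, respectively, and do not cover the prior of [16].

No result from any of these papers is needed in our proofs.

### 1.1. Our Contributions

We prove Theorem 4.1 of [16] from two elementary lemmas and one estimate of the prior probability of a tree. Lemma 2.1 bounds the posterior under a mixture of Gaussian priors. Lemma 3.1 constructs a good tree for an arbitrary design. Together with Sections 8.1–8.3, they make up the whole proof. The conclusion is stronger than the original, since the design is unrestricted and the posterior tail is exponentially small at each sample size.

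The same lemmas yield Theorem 5.1 of [16] on forests, with no analysis of how the trees overlap. For a sum of $T_0$ smooth functions they yield the rate in Theorem 6.1 of [16] multiplied by $T_0^{1/2}$, which is the same rate when $T_0$ is bounded. An example shows that for growing $T_0$ this factor cannot be omitted, nor replaced by a smaller power of $T_0$.

### 1.2. Notation

We identify a function $f$ with the vector $(f(x_1),\dots,f(x_n))'$ when convenient. The Euclidean norm is $\|\cdot\|_2$, and $\|f\|_n^2=\|f\|_2^2/n$. Expectation under (1.1) is $\mathbb E_0$. For $0<\alpha\le1$, the class $\mathcal H_p^\alpha$ consists of the functions on $[0,1]^p$ with
$$\|f\|_{\mathcal H^\alpha}=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|_2^\alpha}<\infty.$$
The class $\mathcal C(\mathcal S)$ consists of the functions that depend only on the coordinates in $\mathcal S\subseteq\{1,\dots,p\}$. The symbol $\lesssim$ hides a constant factor, and $\asymp$ means $\lesssim$ in both directions. Throughout, $n,p\ge2$.

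### 1.3. Outline

Section 2 contains the posterior bound and Section 3 the approximating tree. Sections 4, 5 and 6 state the results for trees, forests and additive regression, with theorems numbered as in [16]. Section 7 is a discussion. The remaining proofs are in Sections 8–10.

## 2. Background

Given its partitions, a Bayesian tree or forest is a Gaussian linear model. We therefore consider a countable family of models $m$. Each has a weight $w_m>0$, where $\sum_m w_m\le1$, and a matrix $X_m$ with $n$ rows of unit Euclidean length and rank at most $d_m$. The prior $\Pi$ gives mass $w_m$ to model $m$, and within that model $f=X_m\beta$ with $\beta$ standard normal. The posterior is
$$\Pi(A\mid Y)=\frac1D\int_A\Lambda\,d\Pi,\qquad D=\int\Lambda\,d\Pi,\qquad \Lambda(f)=\exp\Big\{Z'(f-f_0)-\tfrac12\|f-f_0\|_2^2\Big\}.$$
It is unchanged if the weights are rescaled to sum to one.

Two numbers govern this posterior. The first is the cost of the best model, and the second measures the spread of the weights:
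$$R=\inf_{m,\beta}\Big\{\|f_0-X_m\beta\|_2^2+\|\beta\|_2^2+d_m\log(1+n)+\log\frac1{w_m}\Big\},\qquad H(\delta)=\sum_m w_m^{1-2\delta}\,\delta^{-d_m}.$$

**Lemma 2.1.** *We have $\mathbb E_0D^{-1}\le e^R$. Moreover, for $0<\delta\le1/4$ and $u>0$,*
$$\big[\mathbb E_0\,\Pi(\|f-f_0\|_n>u\mid Y)\big]^2\le H(\delta)\,e^{R-\delta nu^2/4}. \tag{2.1}$$

*Proof.* We begin with the denominator. Fix $m$ and $\beta$, and put $G=I+X_mX_m'$. Under model $m$, the marginal law of $Y$ is $\mathcal N(0,G)$. Since $Y=f_0+Z$ and $G\succeq I$,
$$D\ge \frac{w_m}{\sqrt{\det G}}\,e^{(Z'Z-Y'G^{-1}Y)/2}\ge\frac{w_m}{\sqrt{\det G}}\,e^{-f_0'G^{-1}f_0/2-Z'G^{-1}f_0}.$$
The variable $Z'G^{-1}f_0$ is centered normal with variance at most $f_0'G^{-1}f_0$. Hence
$$\mathbb E_0D^{-1}\le w_m^{-1}\sqrt{\det G}\;e^{f_0'G^{-1}f_0}.$$
We have $\det G\le(1+n)^{d_m}$, because $X_mX_m'$ has trace $n$ and rank at most $d_m$. Next, let $V=[\,I\ \ X_m\,]$ and let $v$ be the vector that stacks $f_0-X_m\beta$ and $\beta$. Then $G=VV'$ and $f_0=Vv$. As $V'(VV')^{-1}V$ is an orthogonal projection,
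$$f_0'G^{-1}f_0\le\|v\|_2^2=\|f_0-X_m\beta\|_2^2+\|\beta\|_2^2.$$
This proves the first claim.

For the numerator, let $P_m$ be the orthogonal projection onto the span of $f_0$ and the columns of $X_m$. Its rank is at most $d_m+1\le2d_m$. If $f$ belongs to model $m$ and $h=f-f_0$, completing the square gives
$$\log\Lambda(f)\le\|P_mZ\|_2\|h\|_2-\frac{\|h\|_2^2}2\le\frac{\|P_mZ\|_2^2}{2(1-\delta)}-\frac{\delta\|h\|_2^2}{2}.$$
The posterior probability $\Psi$ in (2.1) therefore satisfies
$$\Psi\le e^{-\delta nu^2/2}\,\frac UD,\qquad\text{where}\quad U=\sum_m w_m\exp\Big\{\frac{\|P_mZ\|_2^2}{2(1-\delta)}\Big\}.$$
Put $s=1-2\delta\in[1/2,1)$ and $\theta=s/(1-\delta)$, so that $1-\theta\ge\delta$. Subadditivity of $y\mapsto y^s$ and the formula $\mathbb Ee^{\theta\chi_k^2/2}=(1-\theta)^{-k/2}$ give $\mathbb E_0U^s\le H(\delta)$. Finally $\Psi\le\Psi^{s/2}$, so the Cauchy–Schwarz and Jensen inequalities yield
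$$(\mathbb E_0\Psi)^2\le e^{-s\delta nu^2/2}\;\mathbb E_0U^s\;\mathbb E_0D^{-s}\le e^{-\delta nu^2/4}H(\delta)\,e^{sR}.$$
Since $R\ge0$, this proves (2.1). ∎

To obtain a rate $\rho_n$, it thus suffices to check two conditions for one fixed $\delta\in(0,1/4]$:
$$R\lesssim n\rho_n^2, \tag{2.2}$$
$$\log H(\delta)\lesssim n\rho_n^2. \tag{2.3}$$
Taking $u=M\rho_n$ in (2.1) then gives
$$\mathbb E_0\,\Pi(\|f-f_0\|_n>M\rho_n\mid Y)\le e^{-M^2n\rho_n^2/C}\qquad\text{for all }M\ge C, \tag{2.4}$$
where $C$ depends only on $\delta$ and the constants in (2.2) and (2.3).

## 3. On Tree Partitions

### 3.1. Valid Trees

A tree partition is grown from $[0,1]^p$ by repeatedly dividing a leaf according to whether $x_j\le\tau$, where $\tau$ is an observed value of the $j$th covariate. It is *valid* if each leaf contains at least $b$ design points, counted with multiplicity. Here $b\ge1$ is a fixed integer, denoted by $\bar C^2$ in [16], and we assume $n\ge b$.

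Let $\mathcal V_{\mathcal S}^K$ be the family of valid trees with $K$ leaves whose set of split coordinates is $\mathcal S$, and let $\Delta(\mathcal V_{\mathcal S}^K)$ be its size. The family is empty unless $|\mathcal S|<K\le n$. Each split is specified by a leaf, a threshold and a coordinate, so
$$\Delta(\mathcal V_{\mathcal S}^K)\le(n^2|\mathcal S|)^{K-1}, \tag{3.1}$$
with $0^0=1$. This bound holds whether or not we identify trees that divide the design points in the same way. It also holds if we include trees that use only part of $\mathcal S$.

### 3.2. On Approximation by Step Functions

For a tree $\mathcal T$ with leaves $\Omega_1,\dots,\Omega_K$, write $f_{\mathcal T,\beta}=\sum_k\beta_k\mathbb I_{\Omega_k}$. A regular grid appears in Section 3.3 of [16] as a heuristic for the approximation error. The next lemma turns that grid into a valid tree by making only those cuts that validity permits.

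**Lemma 3.1.** *Let $f\in\mathcal H_p^\alpha\cap\mathcal C(\mathcal S_0)$, where $q=|\mathcal S_0|\ge1$, and put $N=n^{q/(2\alpha+q)}$. For every design there are a set $\mathcal S\subseteq\mathcal S_0$, a tree $\mathcal T\in\mathcal V_{\mathcal S}^K$ and heights $\beta\in\mathbb R^K$ such that*
$$K\le N,\qquad|\mathcal S|\le\log_2n,\qquad\|\beta\|_2^2\le N\|f\|_\infty^2,\qquad\|f-f_{\mathcal T,\beta}\|_2^2\le4b\,q^2\|f\|_{\mathcal H^\alpha}^2N.$$

*Proof.* Let $r=\lfloor n^{1/(2\alpha+q)}\rfloor$. Divide each axis in $\mathcal S_0$ into the intervals $[0,1/r],(1/r,2/r],\dots,(1-1/r,1]$. This divides the cube into $r^q$ grid boxes.

Start from the whole cube. As long as some leaf has a split $x_j\le l/r$, with $j\in\mathcal S_0$ and $l$ an integer, that leaves at least $b$ design points on each side, make such a split. Every leaf is a union of grid boxes, so the process stops with $K\le r^q\le N$ leaves. Let $\mathcal S$ be the set of coordinates used. If $r=1$, then $\mathcal S$ is empty. Otherwise $2^q\le N\le n$. In both cases $|\mathcal S|\le\log_2n$.

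Fix a final leaf and $j\in\mathcal S_0$. Among the design points in the leaf, take the $b$th smallest $j$th coordinate, and let $E$ be the grid interval containing it. At most $b-1$ of these points lie to the left of $E$. At most $b-1$ lie to its right, since otherwise the right endpoint of $E$ would give a further split. Hence all but at most $2q(b-1)$ points of the leaf lie in a single grid box.

Let the height of the leaf be any value of $f$ on that box. The bound on $\|\beta\|_2^2$ follows. The error is at most $\|f\|_{\mathcal H^\alpha}(\sqrt q/r)^\alpha$ inside the box and at most $\|f\|_{\mathcal H^\alpha}q^{\alpha/2}$ outside it. Since $r\ge n^{1/(2\alpha+q)}/2$, we have $nr^{-2\alpha}\le4N$, and so
$$\|f-f_{\mathcal T,\beta}\|_2^2\le\|f\|_{\mathcal H^\alpha}^2\,q^\alpha\big\{nr^{-2\alpha}+2q(b-1)K\big\}\le4b\,q^2\|f\|_{\mathcal H^\alpha}^2N.$$

Finally, lower each threshold to the largest value of its coordinate among the design points sent to the left child. No design point changes leaf, and all splits are now at observed values. ∎

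## 4. Dimension Reduction with Single Trees

### 4.1. The Spike-and-Tree Prior

Fix $a,c,\lambda>0$. The prior of [16] has five layers:

- **(T1)** $\pi(q)\propto(cp^a)^{-q}$ for $q=0,\dots,p$.
- **(T2)** Given $q$, the set $\mathcal S$ is uniform among the subsets of $\{1,\dots,p\}$ of size $q$.
- **(T3)** $\pi(K)=\lambda^K/\{(e^\lambda-1)K!\}$ for $K\ge1$.
- **(T4)** Given $\mathcal S$ and $K$, the tree $\mathcal T$ is uniform on $\mathcal V_{\mathcal S}^K$.
- **(T5)** The heights $\beta_1,\dots,\beta_K$ are independent $\mathcal N(0,1)$.

Pairs $(\mathcal S,K)$ that admit no valid tree contribute no mass. As noted in Section 2, the overall normalization does not affect the posterior.

### 4.2. Posterior Concentration for Bayesian CART

For $f_0\in\mathcal H_p^\alpha\cap\mathcal C(\mathcal S_0)$ and $q_0=|\mathcal S_0|$, define $N$ and $\rho_n>0$ by
$$N=n^{q_0/(2\alpha+q_0)},\qquad n\rho_n^2=N\big(q_0^2\|f_0\|_{\mathcal H^\alpha}^2+\|f_0\|_\infty^2+\log n\big)+\log n\,\log p. \tag{4.1}$$

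**Theorem 4.1.** *Let $f_0\in\mathcal H_p^\alpha\cap\mathcal C(\mathcal S_0)$ with $0<\alpha\le1$ and $q_0\ge1$. Under the prior (T1)–(T5), the bound (2.4) holds for every design, with $C$ depending only on $a,b,c,\lambda$.*

*In particular, suppose that*
$$q_0\|f_0\|_{\mathcal H^\alpha}\lesssim\log^{1/2}n,\qquad\|f_0\|_\infty\lesssim\log^{1/2}n,\qquad\log p\lesssim n^{q_0/(2\alpha+q_0)}, \tag{4.2}$$
*and let $\varepsilon_n=n^{-\alpha/(2\alpha+q_0)}\log^{1/2}n$. Then, for every $M_n\to\infty$,*
$$\Pi(\|f-f_0\|_n>M_n\varepsilon_n\mid Y)\to0 \tag{4.3}$$
*in mean, and hence in probability, as $n\to\infty$.*

*Proof.* See Section 8. ∎

The second part is Theorem 4.1 of [16] without its assumption on the design. The accompanying bound on the size of the tree also holds for every design.

**Corollary 4.1.** *Under (4.2), there is a constant $C'$ such that $\mathbb E_0\,\Pi(K>C'N\mid Y)\to0$.*

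*Proof.* See Section 8.4. ∎

## 5. Tree Ensembles

A forest is a sum $\sum_{t=1}^Tf_{\mathcal T^t,\beta^t}$. The first forest prior of [16] draws one set $\mathcal S$ from (T1) and (T2), to be shared by all trees. Its remaining layers are:

- **(T3\*)** $\pi(T)\propto e^{-C_TT}$ for $T\ge1$.
- **(T4\*)** Given $T$, the sizes $K^1,\dots,K^T$ are independent draws from (T3), with $\lambda/T$ in place of $\lambda$.
- **(T5\*)** The ensemble is uniform among the $T$-tuples of valid trees with these sizes and split variables.
- **(T6\*)** All heights are independent $\mathcal N(0,1/T)$.

We allow any fixed constant $C_T>0$. In (T5\*), it makes no difference to our proof whether every selected variable is required to be used.

**Theorem 5.1.** *Theorem 4.1 holds for this prior as well, with $C$ depending also on $C_T$. If the first two bounds in (4.2) are relaxed from $\log^{1/2}n$ to $\log n$, then (4.3) holds with $\varepsilon_n=n^{-\alpha/(2\alpha+q_0)}\log n$.*

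*Proof.* See Section 9. ∎

The last assertion is Theorem 5.1 of [16], again for an arbitrary design. The first shows that under (4.2), forests attain the same logarithmic factor as single trees.

## 6. Tree Ensembles in Additive Regression

Suppose now that
$$f_0=\sum_{t=1}^{T_0}f_0^t,\qquad f_0^t\in\mathcal H_p^{\alpha^t}\cap\mathcal C(\mathcal S_0^t),\qquad0<\alpha^t\le1,\qquad q_0^t=|\mathcal S_0^t|\ge1.$$
The second forest prior of [16] keeps (T3\*)–(T6\*), but gives each tree its own set $\mathcal S^t$, drawn independently from (T1) and (T2). Let $N_t$ and $\rho_{n,t}$ be the quantities (4.1) for the component $f_0^t$, and put
$$\varepsilon_n^2=\sum_{t=1}^{T_0}n^{-2\alpha^t/(2\alpha^t+q_0^t)}\log n.$$

**Theorem 6.1.** *Under this prior, (2.4) holds for every design with $\rho_n^2=T_0\sum_t\rho_{n,t}^2$, where $C$ depends only on $a,b,c,\lambda,C_T$. In particular, if the components satisfy (4.2) uniformly in $t$, then (4.3) holds with $T_0^{1/2}\varepsilon_n$ in place of $\varepsilon_n$.*

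*Proof.* See Section 9. ∎

For bounded $T_0$, this gives Theorem 6.1 of [16]. That theorem is stated with the rate $\varepsilon_n$ for all $T_0\lesssim n$. In this generality it fails, by the case $\eta=0$ of the following result.

**Proposition 6.1.** *Let $0\le\eta<1/2$. There is a sequence of additive problems with $T_0\le n$, equispaced covariates, and non-constant components satisfying (4.2) uniformly, such that*
$$T_0^\eta\varepsilon_n\to0\qquad\text{but}\qquad\mathbb E_0\,\Pi(\|f-f_0\|_n>1/5\mid Y)\ge1/10.$$

*Proof.* See Section 10. ∎

Equispaced covariates are the basic example of a regular design in [16], so regularity does not remove this obstruction.

## 7. Discussion

A lower bound on the prior probability of each model does two jobs in the proof. Applied to one good model, it controls $R$. Applied to all models, it bounds $H(\delta)$ by a generating function of the prior. For small $\delta$ this gives $\log H(\delta)\lesssim n^{1/3}$, which is affordable because $N\ge n^{1/3}$ whenever $\alpha\le1$ and $q_0\ge1$. This is why no sieve is needed.

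The argument uses the Gaussian noise and the Gaussian heights directly, whereas the method of tests applies to many other likelihoods. We have not tried to remove the logarithmic factor that separates $\varepsilon_n$ from the minimax rate of Stone [14].

## 8. Proof of Theorem 4.1

We verify (2.2) and (2.3). A model is a triple $m=(\mathcal S,K,\mathcal T)$. The columns of $X_m$ are the indicators of the leaves, and $d_m=K$. With $q=|\mathcal S|$, the weight is
$$w_m=\frac{\pi(q)\,\pi(K)}{\binom pq\,\Delta(\mathcal V_{\mathcal S}^K)}.$$

### 8.1. The Prior Weights

Let $\kappa=\sup_{p\ge2}\sum_{q=0}^p(cp^{a/2})^{-q}$. This is finite, because the sum tends to one as $p\to\infty$. The normalizing sum in (T1) lies in $[1,\kappa]$, so
$$\binom pq\frac1{\pi(q)}\le\kappa\,(cp^{a+1})^q\qquad\text{and}\qquad\sum_q\pi(q)\,p^{aq/2}\le\kappa. \tag{8.1}$$
By (3.1) and $q<K\le n$, every model satisfies
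$$\frac1{w_m}\le\kappa\,(cp^{a+1})^q\cdot e^\lambda(n/\lambda)^K\cdot n^{3K}\le(n^Kp^q)^B \tag{8.2}$$
for some constant $B=B(a,c,\lambda)\ge1$.

### 8.2. Condition (2.2)

Insert the tree and heights from Lemma 3.1 into the definition of $R$. By (8.2),
$$R\le N\big\{4b\,q_0^2\|f_0\|_{\mathcal H^\alpha}^2+\|f_0\|_\infty^2+\log(1+n)\big\}+B\,(N\log n+\log_2n\,\log p)\lesssim n\rho_n^2.$$

### 8.3. Condition (2.3)

Choose $\delta$ with $2B\delta=\min\{1/3,a/2\}$. By (8.2) and (8.1),
$$H(\delta)\le\sum_mw_m\,p^{aq/2}\Big(\frac{n^{1/3}}\delta\Big)^K\le\kappa\sum_{K\ge1}\pi(K)\Big(\frac{n^{1/3}}\delta\Big)^K\le\frac{\kappa\,e^{\lambda n^{1/3}/\delta}}{e^\lambda-1}.$$
Thus $\log H(\delta)\lesssim n^{1/3}\le N\lesssim n\rho_n^2$, and (2.4) follows. Under (4.2) we have $\rho_n\asymp\varepsilon_n$, which gives (4.3). ∎

### 8.4. Proof of Corollary 4.1

Let $A=\{K>C'N\}$. Since $\mathbb E_0\Lambda(f)=1$ for every $f$, the Cauchy–Schwarz inequality and Lemma 2.1 give
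$$[\mathbb E_0\Pi(A\mid Y)]^2\le\big[\mathbb E_0\sqrt{\Pi(A\mid Y)}\,\big]^2\le\Pi(A)\,e^R.$$
Markov's inequality applied to $n^{K/3}$ gives $\Pi(A)\le n^{-C'N/3}e^{\lambda n^{1/3}}/(e^\lambda-1)$. Under (4.2), Section 8.2 shows that $R\lesssim N\log n$. The bound therefore tends to zero when $C'$ is large. ∎

## 9. Proof of Theorems 5.1 and 6.1

We treat both priors together. A model $m$ consists of $T$, the variable sets, the sizes $\boldsymbol K=(K^1,\dots,K^T)$ and the trees. Let $J=\sum_t(K^t-1)$ be the number of splits. Let $Q=|\mathcal S|$ for the first prior and $Q=\sum_t|\mathcal S^t|$ for the second.

The columns of $X_m$ are the indicators of all the leaves, divided by $\sqrt T$, so its rows have unit length. Starting from the constants, each split adds at most one dimension to the column space. We may thus take $d_m=J+1$.

### 9.1. The Prior Weights

Put $\mu=\lambda/T$. Since $\mu\le e^\mu-1\le\mu e^\mu$,
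$$e^{-\mu}\frac{\mu^{k-1}}{k!}\le\pi(K^t=k\mid T)\le\frac{\mu^{k-1}}{(k-1)!}.$$
Valid trees have $K^t\le n$, and hence $K^t!\le n^{K^t-1}$. It follows that, for every model and every $z>0$,
$$\frac1{\pi(\boldsymbol K\mid T)}\le e^\lambda\Big(\frac{nT}\lambda\Big)^J\qquad\text{and}\qquad\sum_{\boldsymbol K}\pi(\boldsymbol K\mid T)\,z^J\le e^{\lambda z}. \tag{9.1}$$

By (8.1), the variable sets have probability at least $\kappa^{-T}(cp^{a+1})^{-Q}$ given $T$. By (3.1), there are at most $(n^2Q)^J$ ensembles with given sets and sizes. This is at most $(n^3T)^Je^Q$, because $Q^J\le J!\,e^Q$ and $J\le nT$. Combining these bounds with (T3\*) gives
$$\frac1{w_m}\le\big\{e^T(nT)^Jp^Q\big\}^B \tag{9.2}$$
for some constant $B=B(a,c,\lambda,C_T)\ge1$.

### 9.2. Condition (2.2)

For Theorem 6.1, take $T=T_0$ and apply Lemma 3.1 to each $f_0^t$, obtaining $\mathcal T^t$ and $\beta^t$. The resulting forest is $X_m\beta$, where $\beta$ stacks the vectors $\sqrt{T_0}\,\beta^t$. By the Cauchy–Schwarz inequality,
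$$\|f_0-X_m\beta\|_2^2+\|\beta\|_2^2\le T_0\sum_t\big(\|f_0^t-f_{\mathcal T^t,\beta^t}\|_2^2+\|\beta^t\|_2^2\big)\lesssim T_0\sum_tn\rho_{n,t}^2.$$
We also have $J+1\le\sum_tN_t$, $Q\le T_0\log_2n$ and $\log(nT_0)\le T_0\log n$. By (9.2), the two remaining terms in $R$ obey the same bound. Hence $R\lesssim n\rho_n^2$.

For Theorem 5.1, use the same calculation with $T=T_0=1$.

### 9.3. Condition (2.3)

Choose $\delta>0$ so small that $\gamma=2B\delta$ satisfies
$$\gamma\le\min\{1/6,a/2\}\qquad\text{and}\qquad e^\gamma\kappa^{2\gamma/a}\le e^{C_T/2}.$$
Jensen's inequality and (8.1) give $\sum_q\pi(q)p^{\gamma q}\le\kappa^{2\gamma/a}$. Given $T$, the mean of $p^{\gamma Q}$ is therefore at most $\kappa^{2\gamma T/a}$ under either prior. By (9.2) and (9.1),
$$H(\delta)\le\frac1\delta\sum_mw_m\,e^{\gamma T}p^{\gamma Q}\Big(\frac{(nT)^{1/6}}\delta\Big)^J\le\frac1\delta\sum_{T\ge1}\pi(T)\exp\Big\{\frac{C_TT}2+\frac{\lambda(nT)^{1/6}}\delta\Big\}.$$
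Now $(nT)^{1/6}\le n^{1/3}+T^{1/3}$, and the series $\sum_T\exp\{-C_TT/2+\lambda T^{1/3}/\delta\}$ converges. Thus $\log H(\delta)\lesssim n^{1/3}\lesssim n\rho_n^2$.

This proves (2.4) for both priors. Under each set of asymptotic assumptions, (4.1) shows that $\rho_n$ is at most a constant multiple of the stated rate, and (4.3) follows. ∎

## 10. Proof of Proposition 6.1

Choose $\alpha\in(0,1)$ with $2\eta+1<2/(2\alpha+1)$. Let $p=n$, $T_0=\lceil n^\alpha\rceil$ and $x_i=(i/n,\dots,i/n)'$. For $\sigma\in\{0,1\}^n$, let $g_\sigma$ interpolate linearly between the values $g_\sigma(0)=1/2$ and $g_\sigma(i/n)=\sigma_i$. Then
$$|g_\sigma(y)-g_\sigma(z)|\le\min\{1,n|y-z|\}\le n^\alpha|y-z|^\alpha.$$
For $t\le T_0$, let $f_0^t$ be $g_\sigma/T_0$ applied to the $t$th coordinate. Each component is non-constant, and its Hölder coefficient and supremum norm are at most one. So (4.2) holds with $q_0^t=1$ and $\alpha^t=\alpha$. Moreover, $f_0(x_i)=\sigma_i$ and
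$$T_0^{2\eta}\varepsilon_n^2\asymp n^{\alpha\{2\eta+1-2/(2\alpha+1)\}}\log n\to0.$$

Draw $\sigma$ uniformly, then $Y$ from (1.1), then $f$ from the posterior. Guess $\sigma_i$ by $\mathbb I\{f(x_i)>1/2\}$, and let $F$ be the fraction of wrong guesses. Only $Y_i$ carries information about $\sigma_i$. Each guess is therefore wrong with probability at least $\Phi(-1/2)>0.3$, the Bayes error between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, where $\Phi$ is the standard normal distribution function.

Thus $\mathbb EF>0.3$. Since $F\le1$, the event $\{F>0.16\}$ has probability at least $0.14$. On this event, $\|f-f_0\|_n^2\ge F/4>1/25$. As this probability is an average over $\sigma$, for each $n$ some $\sigma$ satisfies $\mathbb E_0\,\Pi(\|f-f_0\|_n>1/5\mid Y)\ge1/10$. ∎
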